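\documentclass[a4paper,reqno,11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{no}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}

\title{On fractional queues with catastrophes of order greater than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fractional queue with catastrophes is defined by putting a Caputo derivative of order $\alpha\le1$ in the Kolmogorov equations of a Markovian queue. We ask when these equations, with zero initial derivatives, still produce probabilities from every initial state for some $\alpha>1$. For arbitrary bounded state-dependent rates, we prove that this happens if and only if the queue is recurrent, its invariant measure is doubling in a natural scale, and its catastrophes satisfy a Hardy condition. If the arrival and service rates all equal $\lambda$, catastrophes of rate $\xi_n\sim c/n^2$ allow an order above one when $c<2\lambda$, and forbid it when $c>2\lambda$. We also characterize the admissible orders for constant rates.
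\end{abstract}

\maketitle

\section{Introduction}

The state probabilities of a Markovian queue solve a linear system of differential equations, and many queueing models are obtained by modifying this system. One modification adds catastrophes, which remove all the customers at once \cite{KA}. Another replaces the time derivative by a fractional derivative of order $\alpha$. The second was introduced for the $M/M/1$ queue in \cite{CPP}, and the two were combined in \cite{ALP}. Souza and Rodriguez \cite{SR} computed the state probabilities and the first two moments of the combined model from any initial state, and estimated its parameters. State-dependent birth and death rates were recently treated in \cite{KP}.

All these works take $\alpha\le1$, where the solution is the law of the Markovian queue run with an inverse stable clock. No such clock exists for $\alpha>1$. However, the definition of the model in \cite[Definition 2.1]{SR} mentions no clock. It only asks that the state probabilities solve the fractional equations, and these make sense for every $\alpha>0$. So it is natural to ask whether the restriction $\alpha\le1$ is necessary, and whether the catastrophes affect the answer.

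The closest results we know concern the fractional diffusion-wave equation in $\mathbb R^d$. For $1<\alpha<2$, its fundamental solution is nonnegative if $d=1$ and changes sign if $d\ge2$ \cite{Fu,SW}. Kemppainen \cite{Ke} gave the complete classification for fractional powers of the Laplacian. These results rest on translation invariance and explicit formulas. A queue with state-dependent rates has neither, and catastrophes also destroy reversibility.

In this work we answer the question for all queues with bounded rates. Theorem \ref{main} shows that some order above one is possible exactly when the queue is recurrent and its invariant measure satisfies two explicit inequalities. We have not found an earlier criterion of this kind, even for birth-death chains without catastrophes. It implies that no positive recurrent queue with bounded rates admits an order above one. It also gives a threshold of $2\lambda/n^2$ for the catastrophe rate of a critically loaded $M/M/1$ queue. As in \cite{SW,Ke}, we test positivity through complete monotonicity. The use of volume doubling in a resistance metric comes from the theory of heat kernel estimates \cite{Ku}.

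Section 2 presents the model and proves the criterion. Section 3 applies it to vanishing catastrophe rates and treats the constant rates of \cite{SR}. Section 4 contains some closing comments.

\section{The model and results}

Consider a queue which, when $n$ customers are present, has arrival rate $\lambda_n>0$, service rate $\mu_n$ and catastrophe rate $\xi_n\ge0$. Here $\mu_0=\xi_0=0$ and $\mu_n>0$ for $n\ge1$. \emph{Throughout the paper, the total rates $q_n:=\lambda_n+\mu_n+\xi_n$ are bounded.} The generator is
$$(Qf)_n=\lambda_n(f_{n+1}-f_n)+\mu_n(f_{n-1}-f_n)+\xi_n(f_0-f_n).$$
In integral form, the forward equations of order $\alpha>0$ are
\begin{equation}\label{forward}
P^\alpha(t)=\mathrm{Id}+\frac1{\Gamma(\alpha)}\int_0^t(t-u)^{\alpha-1}P^\alpha(u)Q\,du .
\end{equation}
This is the Caputo problem $D^\alpha_tP^\alpha=P^\alpha Q$, $P^\alpha(0)=\mathrm{Id}$, with zero initial derivatives when $\alpha>1$. For constant rates and $\alpha<1$ it is the system of \cite{SR}. Since $Q$ is bounded on $\ell^\infty$, the unique locally bounded solution is
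$$P^\alpha(t)=E_\alpha(t^\alpha Q)=\sum_{k\ge0}\frac{t^{\alpha k}Q^k}{\Gamma(\alpha k+1)}.$$
Its rows sum to one, so only their sign is in question.

\begin{defn}
The order $\alpha$ is admissible if $P^\alpha_{i,j}(t)\ge0$ for all $i,j$ and all $t\ge0$. The critical order $\alpha_c$ is the supremum of the admissible orders.
\end{defn}

Let $R(p)=(p-Q)^{-1}$ be the resolvent of the Markovian queue. We abbreviate ``completely monotone on $(0,\infty)$'' to CM, and refer to \cite{SSV} for the standard properties of CM, Bernstein and Stieltjes functions. We shall often use that a positive function $F$ is CM whenever $-F'/F$ is CM.

\begin{lema}\label{cm}
The order $\alpha$ is admissible if and only if $s^{\alpha-1}R_{i,j}(s^\alpha)$ is CM for all $i,j$. Moreover $\alpha_c\ge1$, and $\alpha>0$ is admissible if and only if $\alpha\le\alpha_c$.
\end{lema}

\begin{proof}
For large $s$, the Laplace transform of $P^\alpha_{i,j}$ is $F(s)=s^{\alpha-1}R_{i,j}(s^\alpha)$. If $\alpha$ is admissible, then $0\le P^\alpha_{i,j}\le1$, and this identity extends to all $s>0$ by analyticity. So $F$ is CM. The converse follows from Bernstein's theorem and the uniqueness of Laplace transforms.

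If $F$ is CM and $0<\gamma<1$, then $s^{\gamma-1}F(s^\gamma)$ is CM. Hence $\gamma\alpha$ is admissible whenever $\alpha$ is; this is the subordination principle of \cite{Ba}. Finally, the order $1$ is admissible, and $P^\alpha_{i,j}(t)$ is continuous in $\alpha$.
\end{proof}

When the Markovian queue is recurrent, let $\pi$ be its invariant measure. It is unique up to a factor and may have infinite mass. Define the flows
$$c_n:=\pi_n\lambda_n,\qquad d_n:=\pi_{n+1}\mu_{n+1},\qquad J_n:=\sum_{k>n}\pi_k\xi_k .$$
Balancing the flows into and out of $\{0,\dots,n\}$ gives $c_n=d_n+J_n$. We place the state $n$ at the point $x_n$ of the real line and measure balls with $\pi$:
$$x_n:=\sum_{k<n}\frac1{c_k},\qquad V_n(r):=\sum_{k:\,|x_k-x_n|<r}\pi_k .$$
We shall prove that $\alpha_c>1$ if and only if the queue is recurrent and there are finite constants $H$ and $D$ such that
\begin{align}
x_{n+1}J_n&\le H &&\text{for all }n\ge0,\tag{H}\label{H}\\
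V_n(2r)&\le D\,V_n(r) &&\text{for all }n\ge0,\ r>0.\tag{D}\label{D}
\end{align}
Neither condition depends on the normalization of $\pi$.

\subsection{Resolvent estimates}

In this subsection the queue is recurrent. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\pi)$, and set
$$\nabla f_n:=f_{n+1}-f_n,\qquad \cE(f):=\sum_{n\ge0}c_n|\nabla f_n|^2 .$$
The \emph{tent} of center $n$ and radius $r$ is $f_k=(1-|x_k-x_n|/r)_+$. Since $x_{k+1}-x_k=1/c_k$, the Cauchy--Schwarz inequality on each interval $[x_k,x_{k+1}]$ gives
\begin{equation}\label{tent}
\cE(f)\le 2/r,\qquad\text{while}\qquad \tfrac14V_n(r/2)\le\|f\|^2\le V_n(r).
\end{equation}
For $p>0$, let $r_n(p):=\sup\{r>0:\ p\,rV_n(r)\le1\}\in(0,\infty)$. As $V_n$ is nondecreasing and left-continuous, $r_n=r_n(p)$ satisfies
\begin{equation}\label{radius}
p\,r_nV_n(r_n)\le1<2p\,r_nV_n(2r_n),\qquad r_n(p)\le r_n(p/\Lambda)\le\Lambda r_n(p)\quad(\Lambda\ge1).
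\end{equation}

For an interval $I\subset\{1,2,\dots\}$, let $Q_I$ be the restriction of the matrix $Q$ to $I$. It is tridiagonal, and $G^I(p):=(p-Q_I)^{-1}$ is the resolvent of the queue killed on leaving $I$. Functions on $I$ are extended by zero.

\begin{lema}\label{killed}
There is a bounded self-adjoint operator $A_I\ge0$ on $\ell^2(I,\pi)$ such that $G^I_{n,n}(p)=(p+A_I)^{-1}_{n,n}$ and
\begin{equation}\label{form}
\langle A_If,f\rangle\le2\cE(f)+2\sum_n\frac{J_n^2}{c_n}|f_n|^2 .
\end{equation}
If $I$ is finite, then $A_I$ and $-Q_I$ have the same eigenvalues.
\end{lema}

\begin{proof}
Define $A_I$ by $\langle A_If,f\rangle=\sum_{n\ge0}|\sqrt{c_n}f_{n+1}-\sqrt{d_n}f_n|^2$. Invariance of $\pi$ gives $c_{n-1}+d_n=\pi_nq_n$ for $n\ge1$. So $A_I$ is tridiagonal with diagonal entries $q_n$, and the product of its entries $(n,n+1)$ and $(n+1,n)$ is $\lambda_n\mu_{n+1}$. It is therefore conjugate to $-Q_I$ by a diagonal matrix. In particular, the two resolvents have the same diagonal for large $p$, by the Neumann series, and then for all $p>0$, by analyticity. Inequality \eqref{form} follows from $0\le\sqrt{c_n}-\sqrt{d_n}\le J_n/\sqrt{c_n}$.
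\end{proof}

\begin{lema}\label{sector}
Assume \eqref{H}. There are $\varphi\in(\pi/2,\pi)$ and $C$, depending only on $H$, such that each $R_{n,n}$ is holomorphic in $\Sigma:=\{z\ne0:|\arg z|<\varphi\}$ and
$$C^{-1}r_n(|z|)\le\frac{|R_{n,n}(z)|}{\pi_n}\le C\,r_n(|z|),\qquad z\in\Sigma .$$
\end{lema}

\begin{proof}
The discrete weighted Hardy inequality \cite{Mu,Mi} states that, for weights $w_n\ge0$,
$$\sum_{n\ge1}w_n|f_n-f_0|^2\le4\Big(\sup_{n\ge1}x_n\sum_{k\ge n}w_k\Big)\cE(f).$$
By \eqref{H}, we have $\sum_{k\ge n}J_k^2/c_k\le H^2\sum_{k\ge n}(x_{k+1}-x_k)/x_{k+1}^2\le H^2/x_n$. Hence
\begin{equation}\label{hardy}
\sum_n\pi_n\xi_n|f_n-f_0|^2\le4H\cE(f),\qquad\sum_n\frac{J_n^2}{c_n}|f_n-f_0|^2\le4H^2\cE(f).
\end{equation}
Both $Q$ and $\cE$ are bounded on $\ell^2(\pi)$, because the rates are bounded and $\pi$ is invariant. For finitely supported $f$ and $g$, the identities $c_n=d_n+J_n$ and $\sum_nJ_n\nabla f_n=\sum_n\pi_n\xi_n(f_n-f_0)$ give
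$$\langle-Qf,g\rangle=\sum_nd_n\nabla f_n\overline{\nabla g_n}-\sum_nJ_n\nabla f_n\overline{(g_n-g_0)}+\sum_n\pi_n\xi_n(f_n-f_0)\overline{(g_n-g_0)} .$$
By \eqref{hardy} and density, $|\langle-Qf,g\rangle|\le(1+6H)\sqrt{\cE(f)\cE(g)}$ on $\ell^2(\pi)$. On the other hand,
$$\operatorname{Re}\langle-Qf,f\rangle=\frac12\sum_{i\ne j}\pi_iQ_{i,j}|f_i-f_j|^2\ge\frac12\cE(f).$$
So the numerical range of $-Q$, and with it the spectrum, lies in the sector $|\arg z|\le\omega$, where $\cos\omega=1/(2+12H)$. Fix $\varphi\in(\pi/2,\pi-\omega)$. For $z\in\Sigma$, put $p=|z|$ and $\|f\|_p^2=\cE(f)+p\|f\|^2$. Then
$$|\langle(z-Q)f,f\rangle|\ge c\|f\|_p^2,\qquad|\langle(z-Q)f,g\rangle|\le C\|f\|_p\|g\|_p .$$

Let $u=(z-Q)^{-1}\mathbf 1_{\{n\}}/\pi_n$, so that $u_n=R_{n,n}(z)/\pi_n$ and $\langle(z-Q)u,f\rangle=\overline{f_n}$. Let $\gamma=\sup_{f\ne0}|f_n|^2/\|f\|_p^2$. The first inequality gives $|u_n|\ge c\|u\|_p^2\ge c|u_n|^2/\gamma$, and the second gives $\gamma\le C^2\|u\|_p^2$. Thus $|u_n|$ is comparable to $\gamma$.

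It remains to compare $\gamma$ with $r=r_n(p)$. The tent of center $n$ and radius $r$ shows that $\gamma\ge r/3$. Conversely, suppose that $f_n=1$ and $\cE(f)\le1/(8r)$. Since $|f_k-f_n|^2\le\cE(f)|x_k-x_n|$, we have $|f_k|\ge1/2$ whenever $|x_k-x_n|<2r$. Then $p\|f\|^2\ge pV_n(2r)/4>1/(8r)$. Therefore $\gamma\le8r$.
\end{proof}

\subsection{Necessary conditions}

\begin{teo}\label{nec}
If an order $\alpha>1$ is admissible, then the queue is recurrent, and \eqref{H} and \eqref{D} hold with constants depending only on $\alpha$.
\end{teo}

\begin{proof}
Let $\delta=1-1/\alpha$. By Lemma \ref{cm}, $p^\delta R_{n,n}(p)$ is nonincreasing, that is,
\begin{equation}\label{scaling}
R_{n,n}(\Lambda p)\le\Lambda^{-\delta}R_{n,n}(p),\qquad p>0,\ \Lambda\ge1 .
\end{equation}
In particular $R_{n,n}(0+)=\infty$, so the queue is recurrent.

To prove \eqref{H}, take any $n$ such that $h:=x_{n+1}J_n\ge8$ and $x_{k+1}J_k\le h$ for all $k\le n$. It is enough to show that $h^\delta\le88$. Write $J=J_n$ and $V=\pi_0+\dots+\pi_{n+1}$. We bound a diagonal entry of $R$ from above and from below.

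Let $1\le m\le n$. In a cycle from $m$ back to $m$, the mean number of catastrophes from states above $n$ is $J/(\pi_mq_m)$. Customers arrive one at a time, so a cycle contains at most one such catastrophe, and if it contains one then it visits all of $0,\dots,n+1$. Hence, for $b\le n+1$ with $b\ne m$, the mean time spent at $m$ before hitting $b$ is at most $\pi_m/J$. The strong Markov property gives $R_{m,m}(p)\le\pi_m/J+R_{b,m}(p)$, which is also true for $b=m$. We multiply by $\pi_b$, sum over $b\le n+1$, and use $\sum_b\pi_bR_{b,m}(p)=\pi_m/p$. At $p=J/V$ this yields
\begin{equation}\label{up}
R_{m,m}(J/V)\le2\pi_m/J .
\end{equation}

The interval $(x_{n+1}/2,x_{n+1})$ contains $\lfloor h/8\rfloor\ge h/16$ disjoint open intervals of length $4/J$. One of them has $\pi$-mass at most $16V/h$. For $k\le n$ we have $x_{k+1}-x_k\le1/J_k\le1/J$, so the middle half of this interval contains a point $x_m$. Let $f$ be the tent of center $m$ and radius $1/J$. Then $\|f\|^2\le16V/h$. On the support of $f$ we have $J_k\le h/x_{k+1}\le2J$, and the sum of $1/c_k$ over this support is at most $3/J$. With $I=\{1,2,\dots\}$, inequalities \eqref{tent} and \eqref{form} give $\langle A_If,f\rangle\le4J+24J$. By the variational formula for the resolvent of $A_I$,
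\begin{equation}\label{low}
\frac{R_{m,m}(hJ/V)}{\pi_m}\ge\frac{G^I_{m,m}(hJ/V)}{\pi_m}\ge\frac{|f_m|^2}{\langle A_If,f\rangle+(hJ/V)\|f\|^2}\ge\frac1{44J}.
\end{equation}
Now \eqref{scaling}, \eqref{up} and \eqref{low} give $h^\delta\le88$, and \eqref{H} follows.

We may therefore use Lemma \ref{sector}. With \eqref{scaling}, it provides $\Lambda=\Lambda(\alpha)$ such that $r_n(p/\Lambda)\ge2r_n(p)$ for all $n$ and $p$. If $V_n(r)<\infty$, take $p=1/(rV_n(r))$. Then $r_n(p/\Lambda)\ge2r$, so $(p/\Lambda)\,2rV_n(2r)\le1$. This is \eqref{D} with $D=\Lambda/2$. If $V_n(r)=\infty$ there is nothing to prove.
\end{proof}

\subsection{Representation of the resolvent, and the criterion}

For the converse, one order $\alpha>1$ must work for all times and all pairs of states, including those where $P^1_{i,j}(t)$ is extremely small. For this reason we write the resolvent as a sum of products and perturb the logarithm of each factor.

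Let $G^{(a)}:=G^{\{a+1,a+2,\dots\}}$. Put $W_{a,b}:=G^{(a)}_{a+1,b}$ for $0\le a<b$, and $W_{a,a}:=1$.

\begin{lema}\label{rep}
Each $R_{i,j}$ is a countable sum, with nonnegative constant coefficients, of products of one diagonal entry $R_{n,n}$ and at most three functions $W_{a,b}$.
\end{lema}

\begin{proof}
If $i<j$, the decomposition at the last visit to $i$ gives $R_{i,j}=\lambda_iR_{i,i}W_{i,j}$. If $i>j$, the decomposition at the first exit from $\{j+1,j+2,\dots\}$ gives
$$R_{i,j}=\mu_{j+1}G^{(j)}_{i,j+1}R_{j,j}+\sum_{n>j}\xi_nG^{(j)}_{i,n}R_{0,j}.$$
The killed chains are reversible, so $G^{(a)}_{b,a+1}$ is a positive multiple of $W_{a,b}$. Finally, split the killed paths from $i$ to $n$ at the first visit to their minimum $m$. This writes $G^{(j)}_{i,n}$ as a sum of positive multiples of $W_{m,i}W_{m-1,n}$, over $j<m\le\min(i,n)$.
\end{proof}

In the next two lemmas the queue is recurrent and satisfies \eqref{H} and \eqref{D}, and all constants depend only on $H$ and $D$. Fix $\psi>\pi/2$ and $\alpha_0>1$ with $\alpha_0\psi<\varphi$. Let $\mathcal C$ be the Hankel contour formed by the rays $\{\arg s=\pm\psi,\ |s|\ge1\}$ and the arc $\{|s|=1,\ |\arg s|\le\psi\}$.

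We use the usual inversion formula in a sector. Suppose that $F$ is holomorphic for $|\arg s|\le\psi$, $s\neq0$, and that $|F(s)|\le C(|s|^{-a}+|s|^{-b})$ there, with $a,b>0$. Then $F$ is the Laplace transform of $(2\pi\mathrm i)^{-1}\int_{\mathcal C}e^{st}F(s)\,ds$. This function of $t>0$ is real-analytic and is $O(t^{a-1}+t^{b-1})$.

For a holomorphic function $T$ without zeros in $\Sigma$, define
$$\ell_T(z):=-\frac{zT'(z)}{T(z)},\qquad K^\alpha_T(\tau):=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^s\,\ell_T(s^\alpha/\tau)\,\frac{ds}s,\qquad \tau>0,\ 1\le\alpha\le\alpha_0 .$$
For every $T$ considered below, $\ell_T$ is bounded on $|\arg z|\le\alpha_0\psi$. Hence $t\mapsto K_T^\alpha(t^\alpha)$ has Laplace transform $\ell_T(s^\alpha)/s$. Note that $K^\alpha_{T_1T_2}=K^\alpha_{T_1}+K^\alpha_{T_2}$.

\begin{lema}\label{diag}
There are $\kappa>0$ and $\alpha_1>1$ such that $K^\alpha_{R_{n,n}}(\tau)\ge\kappa$ for all $n\ge0$, $\tau>0$ and $\alpha\in[1,\alpha_1]$.
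\end{lema}

\begin{proof}
Lemma \ref{sector}, \eqref{radius} and Cauchy's estimate give $|\ell_{R_{n,n}}(z)|\le C$ for $|\arg z|\le\alpha_0\psi$. By \eqref{D}, $r_n(p/(2D))\ge2r_n(p)$. Therefore $r_n(p/\Lambda)\ge\frac12\Lambda^\beta r_n(p)$ for $\Lambda\ge1$, where $\beta=1/\log_2(2D)\in(0,1]$.

Suppose that the lemma fails. Then there are orders $\alpha^{(j)}\to1$, times $\tau_j$, and diagonal resolvent entries $T_j$, of queues with the given $H$ and $D$, such that $K^{\alpha^{(j)}}_{T_j}(\tau_j)\le1/j$. Put
$$\Psi_j(z):=T_j(1/\tau_j)/T_j(z/\tau_j).$$
These are Bernstein functions, because $1/R_{n,n}(p)=p+q_n(1-\mathbb Ee^{-p\zeta})$, where $\zeta$ is the time between leaving $n$ and returning to it. By Lemma \ref{sector} and the bounds on $r_n$,
\begin{equation}\label{psi}
c\min(|z|,|z|^\beta)\le|\Psi_j(z)|\le C\max(|z|,|z|^\beta),\qquad z\in\Sigma .
\end{equation}
By Montel's theorem, a subsequence converges locally uniformly in $\Sigma$. The limit $\Psi$ is a Bernstein function satisfying \eqref{psi}. Since $\ell_{T_j}(z/\tau_j)=z\Psi_j'(z)/\Psi_j(z)$, we also have $|z\Psi'/\Psi|\le C$ for $|\arg z|\le\alpha_0\psi$. By dominated convergence, $K^{\alpha^{(j)}}_{T_j}(\tau_j)\to k(1)$ along the subsequence, where $k$ is the inverse Laplace transform of $\Psi'/\Psi$. Thus $k(1)\le0$.

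Now write $\Psi'/\Psi=\Psi^{-1/2}\cdot\Psi'\Psi^{-1/2}$. Both factors are CM, and neither vanishes identically. For $|\arg z|\le\psi$ they are bounded by
$$C\big(|z|^{-1/2}+|z|^{-\beta/2}\big)\qquad\text{and}\qquad C\big(|z|^{-1/2}+|z|^{\beta/2-1}\big),$$
respectively. Their inverse transforms $k_1,k_2$ are therefore nonnegative, real-analytic and not identically zero, hence positive almost everywhere. So $k(1)=\int_0^1k_1(u)k_2(1-u)\,du>0$, a contradiction.
\end{proof}

\begin{lema}\label{off}
There are $C$ and $\alpha_2>1$ such that $K^\alpha_{W_{a,b}}(\tau)\ge-C(\alpha-1)$ for all $0\le a<b$, $\tau>0$ and $\alpha\in[1,\alpha_2]$.
\end{lema}

\begin{proof}
Write $W=W_{a,b}$. Let $I=\{a+1,\dots,b-1\}$, which may be empty, and let $\theta_k$ be the eigenvalues of $A_I$. Splitting at the first visit to $b$ and applying Cramer's rule, as in the classical formula for birth-death passage times \cite{Kei}, we get
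$$W(p)=G^{(a)}_{b,b}(p)\,\frac{\prod_{n\in I}\lambda_n}{\prod_k(p+\theta_k)} .$$
By Lemma \ref{killed}, $S=G^{(a)}_{b,b}$ is a Stieltjes function. The exponential representation of such functions \cite[Theorems 6.10 and 7.3]{SSV} gives $-S'(z)/S(z)=\int_0^\infty\eta(\theta)(z+\theta)^{-2}d\theta$ for some $\eta$ with $0\le\eta\le1$. Hence
$$\ell_W(z)=\sum_k\frac z{z+\theta_k}+\int_0^\infty\frac{z\,\eta(\theta)}{(z+\theta)^2}\,d\theta .$$
Fix $\tau$, and set
$$N:=\sum_ke^{-\tau\theta_k},\qquad M:=1+\sum_k\frac1{1+\tau\theta_k}.$$
Then $K^1_W(\tau)=N+\tau\int_0^\infty e^{-\tau\theta}\eta(\theta)\,d\theta\ge N$. In $\Sigma$ we have $|z+\theta|\ge c(|z|+\theta)$, so $|\ell_W(z/\tau)|\le CM(1+|z|)$. By Cauchy's estimate,
$$|\partial_\alpha\,\ell_W(s^\alpha/\tau)|\le CM(1+|s|^{\alpha_0})|\log s|,\qquad s\in\mathcal C .$$
Integrating in $\alpha$ and along $\mathcal C$, we obtain $K^\alpha_W(\tau)\ge N-C(\alpha-1)M$. So the lemma follows once we prove that
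\begin{equation}\label{trace}
M\le C(1+N).
\end{equation}

Let $p=1/\tau$ and $r_n=r_n(p)$. Go through the states $n\in I$ in decreasing order of $r_n$, and keep $n$ if the interval $(x_n-r_n,x_n+r_n)$ is disjoint from those already kept. Let $L$ be the number of kept states. For each $n\in I$ there is a kept $m$ with $r_n\le r_m$ and $|x_n-x_m|<2r_m$. By Lemma \ref{sector}, \eqref{D} and \eqref{radius},
$$M-1=\sum_{n\in I}p\,G^I_{n,n}(p)\le\sum_{n\in I}p\,R_{n,n}(p)\le C\sum_{n\in I}p\,\pi_nr_n\le C\sum_{m\text{ kept}}p\,r_mV_m(2r_m)\le CDL .$$

At most two kept intervals contain $x_a$ or $x_b$. For each of the others, the tent $f^m$ of center $m$ and radius $r_m$ is supported in $I$. By \eqref{tent}, \eqref{D} and \eqref{radius}, $\|f^m\|^2\ge1/(8D^2p\,r_m)$, so $\cE(f^m)\le16D^2p\|f^m\|^2$. The supports are disjoint, and each edge $\{n,n+1\}$ meets at most two of them. Hence $\cE(f)\le32D^2p\|f\|^2$ on the span of these tents. Since $f_0=0$ on this span, \eqref{form} and \eqref{hardy} give $\langle A_If,f\rangle\le Cp\|f\|^2$ there. By the min-max principle, at least $L-2$ eigenvalues satisfy $\tau\theta_k\le C$. Thus $N\ge e^{-C}(L-2)$, and \eqref{trace} follows.
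\end{proof}

We can now prove the main result.

\begin{teo}\label{main}
A queue with catastrophes and bounded rates has $\alpha_c>1$ if and only if it is recurrent and satisfies \eqref{H} and \eqref{D} for some finite $H$ and $D$. In that case, $\alpha_c-1$ is at least a positive number depending only on $H$ and $D$.
\end{teo}

\begin{proof}
Necessity is Theorem \ref{nec}. For sufficiency, let $T$ be one of the products in Lemma \ref{rep}, and let $F(s)=s^{\alpha-1}T(s^\alpha)$. Then
$$-\frac{F'(s)}{F(s)}=\frac{\alpha\,\ell_T(s^\alpha)-(\alpha-1)}s$$
is the Laplace transform of $\alpha K^\alpha_T(t^\alpha)-(\alpha-1)$. By Lemmas \ref{diag} and \ref{off}, for $1<\alpha\le\min(\alpha_1,\alpha_2)$ this function is at least
$$\alpha\big(\kappa-3C(\alpha-1)\big)-(\alpha-1).$$
Choose $\alpha>1$, depending only on $H$ and $D$, for which this number is positive. Then $-F'/F$ is CM, and so is $F$. A convergent sum of CM functions is CM, so $s^{\alpha-1}R_{i,j}(s^\alpha)$ is CM for all $i,j$. Lemma \ref{cm} completes the proof.
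\end{proof}

\section{Vanishing and constant catastrophe rates}

We first show that a queue with a steady state cannot have an order above one. This covers every queue whose catastrophe rates $\xi_n$, $n\ge1$, are bounded away from zero.

\begin{teo}\label{posrec}
A positive recurrent queue with bounded rates has $\alpha_c=1$.
\end{teo}

\begin{proof}
Since $\pi$ is summable, $c_n\to0$ and $x_n\to\infty$. Then $V_n(x_n/2)\to0$, whereas $V_n(2x_n)\ge\pi_0$. So \eqref{D} fails.
\end{proof}

Next we find how fast the catastrophe rate must vanish in a critically loaded queue.

\begin{teo}\label{threshold}
Let $\lambda_n=\mu_{n+1}=\lambda$ for all $n\ge0$, and let $(\xi_n)$ be bounded.
\begin{enumerate}
\item[(a)] If $\limsup n^2\xi_n<2\lambda$, then $\alpha_c>1$.
\item[(b)] If $\liminf n^2\xi_n>2\lambda$, then $\alpha_c=1$.
\item[(c)] If $\xi_n=2\lambda/(n(n+2))$, then the queue is null recurrent and $\alpha_c=1$.
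\end{enumerate}
\end{teo}

\begin{proof}
By rescaling time we may take $\lambda=1$. The queue is recurrent, since between catastrophes it is a reflected symmetric random walk. The mean occupation of $n$ in a cycle from $n-1$ gives $\pi_n/\pi_{n-1}=G^{(n-1)}_{n,n}(0)$. This is also the probability of reaching $n-1$ from $n$ before any catastrophe. So the ratio is at most one, and it is a nonincreasing function of $(\xi_k)_{k\ge n}$. For $a>0$, direct substitution shows that the rates
$$\xi_n^{(a)}=\frac{a(a+1)}{n(n+1+a)}$$
have invariant measure $n!/\Gamma(n+1+a)$, for which the ratio is $n/(n+a)$.

In case (b), there is $a>1$ with $\xi_n\ge\xi^{(a)}_n$ for large $n$. Then $\pi$ is summable, and Theorem \ref{posrec} applies.

In case (c), we have $a=1$, $\pi_n=1/(n+1)$ and $x_n=n(n+1)/2$. Thus $V_n(x_n/2)$ is bounded, while $V_n(2x_n)\ge\pi_0+\dots+\pi_n\to\infty$. So \eqref{D} fails.

In case (a), there is $a\in(0,1)$ with $n/(n+a)\le\pi_n/\pi_{n-1}\le1$ for large $n$. Hence $J_n=\pi_n-\pi_{n+1}\le C\pi_n/(n+1)$ and $x_{n+1}\le(n+1)/\pi_n$, which gives \eqref{H}. Also $1\le\pi_k/\pi_n\le C((n+1)/(k+1))^a$ for $k\le n$. Summing these bounds, and using $a<1$, we get
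$$c\,\frac{n-k}{\pi_n}\le x_n-x_k\le\frac{n-k}{\pi_n},\qquad\pi_k+\dots+\pi_n\le C(n-k+1)\pi_n .$$
Given $n$ and $r$, let $m$ be the largest value of $|k-n|$ with $|x_k-x_n|<2r$. If $m=0$, then $V_n(2r)=V_n(r)$. Otherwise $V_n(2r)\le Cm\pi_{n+m}$ and $r\ge c'm/\pi_{n+m}$, for a constant $c'\in(0,1]$. (If the largest value occurs at $k=n-m$, then $m\le n$, so $\pi_n$ and $\pi_{n+m}$ are comparable.) It follows that $x_{n+j}-x_n<r$ for $0\le j<c'm$. So $V_n(r)\ge c'm\pi_{n+m}$, and \eqref{D} holds.
\end{proof}

\begin{no}
Condition \eqref{H} does not follow from the other two. Let $1>\varepsilon_0\ge\varepsilon_1\ge\dots\to0$, and take $\lambda_n=1$, $\mu_{n+1}=1-\varepsilon_n$ and $\xi_{n+1}=\varepsilon_n-\varepsilon_{n+1}$. The measure $\pi\equiv1$ is invariant. Away from $0$, the time-reversed chain steps down at rate $1$ and up at rate at most $1$, so the queue is recurrent. Since $x_n=n$, condition \eqref{D} always holds. But $J_n=\varepsilon_n$, so $\alpha_c>1$ if and only if $\varepsilon_n=O(1/n)$.
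\end{no}

We end with the model of \cite{SR}, where more can be said. We use the three-parameter Mittag-Leffler function
$$E^{1/2}_{\alpha,1}(-x)=\sum_{k\ge0}\binom{2k}k\frac{(-x/4)^k}{\Gamma(\alpha k+1)} .$$

\begin{teo}\label{const}
Consider the $M/M/1$ queue with catastrophes, with constant rates $\lambda,\mu>0$ and $\xi\ge0$.
\begin{enumerate}
\item[(a)] If $\xi>0$ or $\lambda\ne\mu$, then for every $\alpha>1$ and every initial state $i$ there are $n$ and $t$ with $P^\alpha_{i,n}(t)<0$.
\item[(b)] If $\xi=0$ and $\lambda=\mu$, then $\alpha$ is admissible if and only if $E^{1/2}_{\alpha,1}(-x)\ge0$ for all $x\ge0$. The critical order does not depend on $\lambda$, and $3/2\le\alpha_c<8/5$.
\end{enumerate}
\end{teo}

\begin{proof}
Let $\theta=\lambda+\mu+\xi$ and $\rho=\lambda G^{(0)}_{1,1}$. Decomposing at last visits gives $R_{i,n}=R_{i,i}\rho^{n-i}$ for $n\ge i$. A first-step argument shows that $\rho(p)$ is the smaller root of $\mu\rho^2-(p+\theta)\rho+\lambda=0$. Hence
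\begin{equation}\label{rho}
\frac d{ds}\log\rho(s^\alpha)=-\frac{\alpha s^{\alpha-1}}{\sqrt{(s^\alpha+\theta)^2-4\lambda\mu}} .
\end{equation}

(a) If row $i$ were nonnegative at all times, then $s^{\alpha-1}R_{i,i}(s^\alpha)\rho(s^\alpha)^m$ would be CM, hence log-convex, for every $m\ge0$. Letting $m\to\infty$, we see that $\log\rho(s^\alpha)$ would be convex. But $\theta^2>4\lambda\mu$, so its derivative \eqref{rho} is negative and tends to $0$ as $s\downarrow0$. This contradicts convexity.

(b) Rescale time so that $4\lambda=1$. By reflection about $-1/2$, we have $P^\alpha_{i,n}=u_{|n-i|}+u_{n+i+1}$, where $(u_k)$ solves \eqref{forward} for the symmetric walk on $\mathbb Z$ started at $0$. The Laplace transforms are
$$\tilde u_0(s)=s^{\alpha/2-1}(1+s^\alpha)^{-1/2},\qquad\tilde u_k(s)=\tilde u_0(s)\rho(s^\alpha)^k ,$$
so $u_0(t)=E^{1/2}_{\alpha,1}(-t^\alpha)$. If $\alpha$ is admissible, then $u_0=\lim_{i\to\infty}P^\alpha_{i,i}\ge0$. Conversely, let $u_0\ge0$. The transform of a nonnegative function is singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{Wi}, so the integral defining $\tilde u_0$ converges for all $s>0$, and $\tilde u_0$ is CM. The right side of \eqref{rho} equals $-\alpha\tilde u_0(s)$. Therefore $\rho(s^\alpha)$ is CM, and so is every $\tilde u_k$.

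For the lower bound we test the logarithmic derivative of $\tilde u_0$, as is done for functions of this form in \cite{BMP}. At $\alpha=3/2$, the function $-\tilde u_0'/\tilde u_0$ is the transform of $\frac14+\frac34E_{3/2}(-t^{3/2})$. So it is enough to show that $E_{3/2}(-t^{3/2})\ge-1/3$. By \cite{GM}, $E_{3/2}(-t^{3/2})=A(t)-B(t)$, where
$$A(t)=\frac43e^{-t/2}\cos\frac{\sqrt3\,t}2,\qquad B(t)=\frac1\pi\int_0^\infty\frac{e^{-rt}\sqrt r}{1+r^3}\,dr\le\min\Big\{\frac13,\frac{t^{-3/2}}{2\sqrt\pi}\Big\}.$$
The function $A$ decreases until $t=5\pi/(3\sqrt3)$, where it attains its minimum. This gives the following bounds.
\begin{itemize}
\item For $t\le1.8$, we have $A\ge0$ and $B\le1/3$.
\item For $1.8\le t\le2.4$, we have $A>-0.2$ and $B<0.12$.
\item For $t\ge2.4$, we have $A>-0.255$ and $B<0.076$.
\end{itemize}
In each case $A-B\ge-1/3$, so $3/2$ is admissible.

For the upper bound, the terms of the alternating series $E^{1/2}_{8/5,1}(-10)$ decrease in modulus from $k=2$ on. Its sum is thus at most the sum of its first nine terms. To three decimals, these are
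$$1-3.497+4.835-3.650+1.774-0.610+0.158-0.032+0.005=-0.017,$$
with total rounding error at most $0.004$. So $8/5$ is not admissible, and $\alpha_c<8/5$ by Lemma \ref{cm}.
\end{proof}

\begin{no}
In case (b), let $1<\alpha\le\alpha_c$ and start from the empty queue. The transform of $P^\alpha_{0,n}$ is $(1-\rho(s^\alpha))\rho(s^\alpha)^n/s$. So the queue length at time $t$ has the law of the number of renewals up to $t$, for interarrival times with Laplace transform $\rho(s^\alpha)$. Since $1-\rho(p)\sim\sqrt{p/\lambda}$ as $p\downarrow0$, Karamata's Tauberian theorem shows that the mean is asymptotic to $\sqrt\lambda\,t^{\alpha/2}/\Gamma(1+\alpha/2)$. It grows faster than the mean of the Markovian queue.
\end{no}

\section{Conclusion}

For the constant rates of \cite{ALP,SR} with $\xi>0$, the restriction $\alpha\le1$ is forced by the equations, whatever the initial state. For bounded state-dependent rates, it can be relaxed exactly when the queue is recurrent and satisfies \eqref{H} and \eqref{D}. Such a queue must be null recurrent, but null recurrence is not enough. Like the definition in \cite{SR}, our results concern the distribution of the queue length at each time, and they do not select a law for its paths. We have not computed $\alpha_c$ for general rates, and we have not treated unbounded rates.

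\end{document}
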